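# Equally spaced angles can be beaten: uniform confidence regions in low-noise tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how narrow a uniform confidence band for an image on the unit disc can be when its Radon transform is observed from $p$ directions. The image belongs to a Sobolev ball of order $m>1$ and radius $L$. For every choice of directions and every noise level, a band on the whole disc needs half-width at least $(1+o(1))c_mLp^{1-m}$, with an explicit constant $c_m$. When the number of directions, rather than the noise or the detector spacing, limits the accuracy, we find the exact asymptotic half-width for all piecewise periodic designs. For equally spaced angles and $m\ge2$ it exceeds the lower bound by an explicit factor $\Lambda_m\sim\sqrt{m/2}$. In the same regime we show that equal spacing is suboptimal for every $m\geq2$. We also construct designs whose asymptotic half-width comes within a factor of the lower bound that tends to one as $m\to\infty$.

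*Key words:* Confidence bands, Experimental design, Optimal recovery, Radon transform

*AMS subject classification:* Primary 62G15; Secondary 44A12, 62K05, 65R10.

## 1 Introduction

A scanner in computerized tomography (CT) records line integrals of an unknown density $f$ from finitely many directions. Statements about the whole image, for example that the density nowhere exceeds a threshold, call for a uniform confidence band. Such a band has to account for the noise. It also has to account for the functions whose projections vanish in all measured directions, known as ghosts, which no increase of the dose will reveal.

Uniform confidence bands for this problem were constructed by Bissantz et al. (2014), who proved a limit theorem in the style of Bickel and Rosenblatt (1973) for filtered backprojection. Their discrete model has equally spaced angles, a comparable number of detectors and a fixed noise level. The effect of angular sampling is then negligible. More recent work on uncertainty in discrete CT includes the local analysis of the reconstruction noise by Abhishek et al. (2024) and the confidence sequences of Gätzner and Kirschner (2026). Here we ask how far the bands of Bissantz et al. (2014) can be narrowed by better detectors, a better estimator and better placed angles, if the number $p$ of directions is given.

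Much is known about reconstruction from $p$ directions in the $L^2$ sense. Logan and Shepp (1975) found the reconstruction of minimal norm for equally spaced angles. Logan (1975) showed that ghosts are essentially confined to frequencies above $p$, whatever the directions are; see also Louis (1981). Error bounds of order $p^{-m}$ on Sobolev classes are due to Natterer (1980) and, for a restricted range of angles, to Louis (1980). Rieder and Schneck (2007) proved optimal orders for fully discrete filtered backprojection, and Davison and Grünbaum (1981) designed filters for arbitrary directions. Stefanov (2023) described the angular aliasing of backprojection by semiclassical Fourier integral operators. Directions have also been optimized numerically under Gaussian priors, see Burger et al. (2021). To our knowledge, the exact constant in the sup-norm has not been determined for any design, nor has it been decided whether equal spacing minimizes it.

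Rotational symmetry suggests that it does, but this is false for $m\ge2$. Our starting point is a conservation law: the squared worst-case error at a point, integrated over the disc, is the same for all sets of $p$ directions. A design can therefore only move the uncertainty around, and this gives a lower bound for all designs. We then compute where the uncertainty goes when the angles are piecewise periodic. For $m\ge2$, equally spaced angles put its maximum at the edge of the disc, and arranging some of the angles in close pairs lowers that maximum. For large $m$, suitable mixtures of single angles and tight groups spread the uncertainty almost evenly. They gain a factor of about $\sqrt{m/2}$, which is the most that any design can gain.

The lower bound holds at all noise levels. The exact constants and the comparison of designs require low noise and fine detectors (Assumption 1), and the comparison concerns bands on the whole disc.

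Section 2 introduces the model. Section 3 contains the lower bound, the estimator and the exact widths, and Section 4 compares designs. All proofs are collected in Section 5. Throughout, $D$ is the closed unit disc, $s(\varphi)=(\cos\varphi,\sin\varphi)$ and $s^\perp(\varphi)=(-\sin\varphi,\cos\varphi)$. The letter $C$ denotes constants that may change from line to line.

## 2 The Radon transform and the regression model

### 2.1 Radon transform and ghosts

For $f:\mathbb R^2\to\mathbb R$ let

$$Rf(\vartheta,u)=\int_{\mathbb R}f\big(us(\vartheta)+ts^\perp(\vartheta)\big)\,dt,\qquad \mathcal Ff(\omega)=\int_{\mathbb R^2}f(y)e^{i\langle y,\omega\rangle}dy .$$

Fix a real number $m>1$. As in Bissantz et al. (2014), the Sobolev space $\mathcal W^m$ carries the norm

$$\|f\|_m^2=\int_{\mathbb R^2}(1+\|\omega\|^2)^m|\mathcal Ff(\omega)|^2d\omega .$$

Let $\mathcal H$ be the closed subspace of functions supported in $D$, and let $\mathcal H(L)$ be its ball of radius $L$. Requiring the support to lie in the open disc would change none of our results, since a slightly shrunk ghost is again a ghost.

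A *design* is a set $\Theta=\{\vartheta_1,\dots,\vartheta_p\}$ of $p$ distinct angles in $[0,\pi)$. Its ghosts, and their largest value at a point, are

$$\mathcal N_\Theta=\{f\in\mathcal H: Rf(\vartheta,\cdot)=0\ \ \forall\,\vartheta\in\Theta\},\qquad e_\Theta(x)=\max\{|f(x)|:f\in\mathcal N_\Theta,\ \|f\|_m\le1\}.$$

### 2.2 Observations and confidence bands

We observe

$$Y_{(i,j)}=Rf(\vartheta_i,u_j)+\varepsilon_{(i,j)},\qquad u_j=\frac{j-1/2}{n},\qquad 1\le i\le p,\quad -n<j\le n. \tag{1}$$

The errors are independent, their law does not depend on $f$, and $\mathbb E e^{t\varepsilon_{(i,j)}}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$. The equally spaced design

$$\Theta_p^{\rm eq}=\{\pi(i-1/2)/p:1\le i\le p\}$$

gives exactly the lines of model (15) in Bissantz et al. (2014), with $n_1=2p$ and $n_2=n$.

A family of data-dependent intervals $\mathcal I(x)$ is a *band of level $1-\alpha$* on $B\subset D$ if

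$$\inf_{f\in\mathcal H(L)}\mathbb P_f\big(f(x)\in\mathcal I(x)\ \ \forall\,x\in B\big)\ge1-\alpha .$$

For $0\le\kappa<1$, let $\Phi_\alpha(\Theta,\kappa)$ be the infimum of the numbers $\Phi$ such that $[\hat f(x)-\Phi,\hat f(x)+\Phi]$ is such a band on $\{\|x\|\le1-\kappa\}$ for some estimator $\hat f$. We write $\Phi_\alpha(\Theta)=\Phi_\alpha(\Theta,0)$.

The following assumption describes the regime in which the angles limit the accuracy. It is in force only where stated.

**Assumption 1.** As $p\to\infty$, the parameters $n=n_p$ and $\sigma=\sigma_p$ satisfy

$$n/p\to\infty,\qquad \sigma^2p^{2m}\log p\,/\,n\to0 .$$

## 3 Estimation and the width of uniform confidence regions

### 3.1 A lower bound for all designs

Put

$$B_m=\int_0^\pi\sin^{2m-2}\varphi\,d\varphi,\qquad c_m=\frac1{(2\pi)^2}\Big(\frac{B_m}{m(m-1)}\Big)^{1/2}.$$

**Theorem 1.** *Let $m>1$. The integral $T_p=\int_De_\Theta(x)^2dx$ has the same value for all designs $\Theta$ with $p$ angles, and*

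$$p^{2m-2}\,T_p\to\pi c_m^2\qquad (p\to\infty).$$

The first assertion develops the observation of Logan (1975) that the radial frequency content available to ghosts does not depend on the directions.

**Corollary 2.** *Let $m>1$ and $0<\alpha<1/2$, and let $\Theta$, $n$ and $\sigma$ be arbitrary. Every band of level $1-\alpha$ on a set $B\subset D$ satisfies*

$$\mathbb P_0\big(\operatorname{length}\mathcal I(x)\ge2Le_\Theta(x)\big)\ge1-2\alpha,\qquad x\in B. \tag{2}$$

*In particular,*

$$\Phi_\alpha(\Theta)\ge L\,(T_p/\pi)^{1/2}=(1+o(1))\,c_mLp^{1-m}.$$

### 3.2 Piecewise periodic designs and derivation of the estimator

A *pattern* of order $q\ge1$ is a polynomial $P$ of degree $q$ with all zeros on the unit circle. It is *simple* if the zeros are distinct. In that case the angles $\vartheta$ with $P(e^{2ip\vartheta/q})=0$ form $q$ arithmetic progressions of step $\pi q/p$. Sampling on such sets is classical in signal processing, see Yen (1956).

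A *scheme* is a partition of $[0,\pi)$ into finitely many intervals of positive length, each carrying a simple pattern. It does not depend on $p$. We write $P_\varphi$ for the pattern of the interval containing $\varphi$. Collecting from each interval the angles of its pattern gives $p+O(1)$ angles. We delete the smallest ones, or add arbitrary ones, to obtain exactly $p$, and call the resulting design $\Theta_p$.

For any pattern $P$ and integers $i,j\ge0$ let

$$v_P(i,j)=\max\Big\{|c_0|^2:\ \sum_{k=-i}^j|c_k|^2\le1,\ \ P(z)\text{ divides }\sum_{k=-i}^jc_kz^{k+i}\Big\}. \tag{3}$$

This is a diagonal entry of the orthogonal projection of $\mathbb C^{i+j+1}$ onto the coefficient vectors of the multiples of $P$. Hence $0\le v_P\le1$, and $v_P(i,j)=0$ if $i+j<q$. The substitution $c_k\mapsto\overline{c_{-k}}$ shows that $v_P(i,j)=v_P(j,i)$. If $P$ is simple with zeros $\zeta_1,\dots,\zeta_q$, passing to the orthogonal complement gives

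$$v_P(i,j)=\min_{a\in\mathbb C^q}\ \sum_{k=-i}^j\Big|1_{\{k=0\}}-\sum_{\nu=1}^qa_\nu\zeta_\nu^{-k}\Big|^2. \tag{4}$$

For $x\in D$ and an angle $\varphi$ put

$$\ell=\big(1-\langle x,s(\varphi)\rangle^2\big)^{1/2},\qquad\tau=\langle x,s^\perp(\varphi)\rangle .$$

The chord through $x$ in direction $s^\perp(\varphi)$ is cut by $x$ into pieces of lengths $\ell+\tau$ and $\ell-\tau$. Define

$$V_P(x,\varphi)=\int_0^\infty v_P\Big(\Big\lfloor\frac{qr(\ell+\tau)}2\Big\rfloor,\Big\lfloor\frac{qr(\ell-\tau)}2\Big\rfloor\Big)\,r^{1-2m}dr. \tag{5}$$

The integrand vanishes for $r\ell<1$. The *profile* of a scheme is the function $w\ge0$ given by

$$w(x)^2=\frac2{(2\pi)^4}\int_0^\pi V_{P_\varphi}(x,\varphi)\,d\varphi. \tag{6}$$

We write $w_P$ for the function obtained with $P_\varphi\equiv P$, whether or not $P$ is simple.

The motivation for (6) is as follows. At the frequency $prs(\varphi)$, the design confuses $x$ with the points $x+2ks^\perp(\varphi)/(qr)$, $k\in\mathbb Z$. For $q=1$ this is the aliasing relation of Stefanov (2023). Only the points inside $D$ do harm, and (4) is the least squares problem of separating $x$ from them.

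**Example 1.** The pattern $P(z)=1+z$ gives $\Theta_p^{\rm eq}$, and $v_P(i,j)=1-1/(1+i+j)$. We denote its profile by $w_{\rm eq}$. The pattern $(1+z)^2$ is the limit of designs in which the angles come in close pairs.

We use filtered backprojection with filters $F_\vartheta$ that depend on the direction and on the part of the image being reconstructed. Let

$$K_\vartheta(u)=\frac{p^2}{(2\pi)^2}\int_{\mathbb R}F_\vartheta(r)\,|r|\,e^{-ipru}dr,\qquad Af(x)=\sum_{\vartheta\in\Theta_p}\int_{\mathbb R}K_\vartheta\big(\langle x,s(\vartheta)\rangle-u\big)Rf(\vartheta,u)\,du,$$

and

$$\hat f(x)=\operatorname{Re}\ \frac1n\sum_{i,j}K_{\vartheta_i}\big(\langle x,s(\vartheta_i)\rangle-u_j\big)Y_{(i,j)}. \tag{7}$$

**Lemma 3.** *Let $m>1$, and let $w$ be the profile of a scheme.*

*a. The function $w$ is continuous on $D$, and $\int_Dw(x)^2dx=\pi c_m^2$.*

*b. For every $\eta>0$ there are constants $r_1\ge1$, $C$, $p_0$ and a finite partition of $D$ into Borel sets with the following property. For each set $U$ of the partition and each $p\ge p_0$ there are smooth filters $F_\vartheta$, supported in $[-r_1,r_1]$, such that $\sum_{\vartheta\in\Theta_p}\|F_\vartheta\|_\infty^2\le C/p$ and*

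$$|Af(x)-f(x)|\le(w(x)+\eta)\,p^{1-m}\|f\|_m,\qquad x\in U,\ f\in\mathcal H .$$

### 3.3 Asymptotically narrowest bands

**Theorem 4.** *Let $m>1$ and $0<\alpha<1/2$, and consider a scheme with designs $\Theta_p$ and profile $w$.*

*a. Given $\eta>0$, let $\hat f$ be the estimator (7) with the filters of Lemma 3. There is a constant $C$, not depending on $p,n,\sigma,L$, such that for all large $p$ and all $n\ge Cp$ the intervals with centre $\hat f(x)$ and half-width*

$$L(w(x)+\eta)\,p^{1-m}+C\Big(Lp\,n^{-m}+\sigma p\sqrt{\log p/n}\Big) \tag{8}$$

*form a band of level $1-\alpha$ on $D$.*

*b. As $p\to\infty$, $p^{m-1}e_{\Theta_p}\to w$ in $L^2(D)$.*

*c. Under Assumption 1, for every $0\le\kappa<1$,*

$$p^{m-1}\,\Phi_\alpha(\Theta_p,\kappa)\to L\max_{\|x\|\le1-\kappa}w(x).$$

By (2) and part b, the whole function $w$, and not only its maximum, is a lower limit for the width. This applies to bands of random width as well.

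## 4 The choice of the angles

We first evaluate the constant for equally spaced angles. Let

$$\Lambda_m=\Big(m\sum_{j=1}^\infty\frac{j^{1-2m}}{j+1}\Big)^{1/2}.$$

For example, $\Lambda_2\approx1.06$, $\Lambda_3\approx1.24$ and $\Lambda_{10}\approx2.24$. As $m\to\infty$, $\Lambda_m\sim\sqrt{m/2}$.

**Theorem 5.** *Let $m\ge2$. Then $w_{\rm eq}(x)\le\Lambda_mc_m$ on $D$, with equality if and only if $\|x\|=1$.*

Our main result says that this value can always be lowered, and that for large $m$ almost all of the factor $\Lambda_m$ can be removed.

**Theorem 6.**

*a. For every $m\ge2$ there is a scheme, with patterns of orders one and two only, whose profile satisfies $\max_Dw<\Lambda_mc_m$.*

*b. For every $\eta>0$ there is an $m_0$ such that for each $m\ge m_0$ some scheme has a profile with $\max_Dw\le(1+\eta)c_m$.*

**Corollary 7.** *Let $m\ge2$ and $0<\alpha<1/2$, and suppose that Assumption 1 holds. Put*

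$$Q_p=\frac{\Phi_\alpha(\Theta_p^{\rm eq})}{\inf_\Theta\Phi_\alpha(\Theta)},$$

*where the infimum is over all designs with $p$ angles. Then*

$$1<\liminf_{p\to\infty}Q_p\le\limsup_{p\to\infty}Q_p\le\Lambda_m .$$

*Moreover, for every $\eta>0$ and all $m\ge m_0(\eta)$ we have $\liminf_pQ_p\ge\Lambda_m/(1+\eta)$.*

**Remarks**

1. On a short arc, the designs of Theorem 6b place a share $t$ of the angles at equal distances and the rest in tight groups. For large $m$ this moves the uncertainty to distance about $t$ from the centre. Letting $t$ vary between arcs with density about $2t$ spreads it evenly over the disc.

2. By (8), the strict improvement over equal spacing does not need the full strength of Assumption 1. It suffices that $n/p$ exceeds a large constant and that $\sigma^2p^{2m}\log p/n$ stays below a small one. If $\sigma$ is fixed and $n\asymp p$, the noise term dominates and we claim no improvement.

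3. By continuity of $w_{\rm eq}$, the improvement persists on $\{\|x\|\le1-\kappa\}$ for sufficiently small $\kappa$, depending on $m$. We make no such claim for larger $\kappa$.

4. In Theorem 6b and Corollary 7, $p$ tends to infinity before $m$ does. Tight groups of angles amplify the noise, so the constant $C$ in (8) may be very large. We do not know whether $c_m$ is the exact optimum for any fixed $m$, or whether equal spacing is optimal for some $m<2$.

## 5 Proofs

We write $\gamma=2m-2$, so that

$$c_m^2=\frac{2B_m}{(2\pi)^4m\gamma}=\frac{4B_m}{(2\pi)^4\gamma(\gamma+2)},\qquad B_m=\int_{-1}^1(1-u^2)^{(\gamma-1)/2}du. \tag{9}$$

Functions may be complex valued. This does not change $e_\Theta$, because taking real parts preserves ghosts and does not increase the norm. We use the following classical facts, in which $J_l$ denotes the Bessel function.

**Remark 1.**

(i) (Projection theorem.) $\mathcal Ff(\rho s(\vartheta))=\int Rf(\vartheta,u)e^{i\rho u}du$ for $\rho\in\mathbb R$.

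(ii) (Zernike expansion; Cormack (1964), Natterer (1986), Chapter IV.) Let

$$\mathcal P_k=\operatorname{span}\{e^{il\varphi}:|l|\le k,\ l\equiv k \bmod 2\},\qquad\psi_k(\rho)=\sqrt{2k+2}\,J_{k+1}(\rho)/\rho .$$

The orthogonal expansion

$$\mathcal Ff(\rho s(\varphi))=\sum_{k\ge0}\psi_k(\rho)h_k(\varphi)$$

is a bijection between $f\in L^2(D)$ and the sequences $h_k\in\mathcal P_k$ with $\sum_k\|h_k\|_2^2<\infty$. The integral of $Rf(\vartheta,\cdot)$ against the $k$th Chebyshev polynomial of the second kind is a nonzero constant times $h_k(\vartheta)$. Hence $Rf(\vartheta,\cdot)=0$ if and only if $h_k(\vartheta)=0$ for all $k$.

(iii) For real $z$ and $a$,

$$e^{iz\sin\varphi}=\sum_{l\in\mathbb Z}J_l(z)e^{il\varphi},\qquad|J_l(z)|\le\frac{|z/2|^{|l|}}{|l|!},\qquad\sum_{l\in\mathbb Z}J_l(z)^2e^{ila}=J_0\big(2z\sin(a/2)\big).$$

### 5.1 Proof of Theorem 1

*Independence of the design.* Let $\mathcal G_k$ consist of the elements of $\mathcal P_k$ that vanish on $\Theta$. An element of $\mathcal P_k$ is $e^{-ik\varphi}$ times a polynomial of degree at most $k$ in $e^{2i\varphi}$, and the $p$ numbers $e^{2i\vartheta}$, $\vartheta\in\Theta$, are distinct. Therefore

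$$\dim\mathcal G_k=(k+1-p)_+,\qquad\mathcal G_k\subset\mathcal G_{k+2},\qquad\mathcal G_k\perp\mathcal G_{k'}\ \text{ if }k-k'\text{ is odd}.$$

The spaces $\mathcal G_k^\circ=\operatorname{span}\{e^{il\varphi}\in\mathcal P_k:l\notin(-p,p]\}$ have the same three properties. Choose orthonormal bases adapted to the even and odd chains in both families. Matching these bases gives an isometry $S$ between the closed linear spans, with $S\mathcal G_k=\mathcal G_k^\circ$ for all $k$.

Let $\Pi_p$ be the orthogonal projection in $\mathcal W^m$ that removes the angular harmonics $-p<l\le p$. It is the identity minus a weighted average of rotations, so it maps $\mathcal H$ into itself. Put $\mathcal N^\circ=\Pi_p\mathcal H$.

Given $f\in\mathcal N_\Theta$, apply $S$ to $\varphi\mapsto\mathcal Ff(\rho s(\varphi))$ for almost every $\rho$. This replaces each $h_k$ by $Sh_k$ and preserves $\int|\mathcal Ff(\rho s(\varphi))|^2d\varphi$. By Remark 1(ii), we obtain a linear bijection $\mathcal N_\Theta\to\mathcal N^\circ$ that preserves both $\|\cdot\|_m$ and the $L^2$ norm.

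If $(f_\nu)$ is an orthonormal basis of $(\mathcal N_\Theta,\|\cdot\|_m)$, then $e_\Theta(x)^2=\sum_\nu|f_\nu(x)|^2$. Consequently

$$\int_De_\Theta(x)^2dx=\sum_\nu\|f_\nu\|_{2}^2=\int_De^\circ(x)^2dx,$$

where $e^\circ$ is defined like $e_\Theta$ with $\mathcal N^\circ$ in place of $\mathcal N_\Theta$. The right side does not involve $\Theta$.

*Asymptotics.* Fix $x$ with $0<\|x\|<1$. Evaluation at $x$ is represented in $\mathcal W^m$ by the Bessel kernel $g_x$ with

$$\mathcal Fg_x(\omega)=(2\pi)^{-2}e^{i\langle x,\omega\rangle}(1+\|\omega\|^2)^{-m}.$$

Since $\Pi_p$ commutes with the projection onto $\mathcal H$,

$$e^\circ(x)^2=\|\Pi_pg_x\|_m^2-\operatorname{dist}(\Pi_pg_x,\mathcal H)^2 .$$

Let $\chi$ be smooth, supported in $D$ and equal to one near $x$. Then $\Pi_p(\chi g_x)\in\mathcal H$, and $(1-\chi)g_x$ is a Schwartz function. So the distance is at most $\|\Pi_p((1-\chi)g_x)\|_m$, which is $O(p^{-N})$ for every $N$.

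By Remark 1(iii) and the substitution $\|\omega\|=pr$,

$$p^\gamma\|\Pi_pg_x\|_m^2=\frac1{(2\pi)^3}\int_0^\infty\frac r{(p^{-2}+r^2)^m}\sum_{l\notin(-p,p]}J_l(pr\|x\|)^2\,dr .$$

The probability measure with mass $J_l(pr\|x\|)^2$ at $l/p$ has characteristic function $J_0(2pr\|x\|\sin(t/2p))$, which tends to $J_0(r\|x\|t)$. It therefore converges weakly to the law of $r\|x\|\sin\xi$, with $\xi$ uniform on $[0,2\pi]$. Fatou's lemma gives

$$\liminf_{p\to\infty}p^\gamma e^\circ(x)^2\ge\frac1{(2\pi)^3}\int_0^\infty\mathbb P\big(r\|x\||\sin\xi|>1\big)r^{-\gamma-1}dr=\frac{B_m\|x\|^\gamma}{(2\pi)^3\pi\gamma}.$$

As $\int_D\|x\|^\gamma dx=\pi/m$, a second application of Fatou's lemma and (9) yield $\liminf p^\gamma T_p\ge\pi c_m^2$.

For the reverse inequality we use Lemma 3, whose proof does not rely on Theorem 1. Since $Af=0$ for every ghost, Lemma 3b gives, for any scheme,

$$p^{m-1}e_{\Theta_p}(x)\le w(x)+o(1)\quad\text{uniformly in }x\in D. \tag{10}$$

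Together with Lemma 3a this shows $\limsup p^\gamma T_p\le\pi c_m^2$. $\square$

### 5.2 Proof of Corollary 2

This is the usual two-point argument of optimal recovery, compare Donoho (1994). Choose $f\in\mathcal N_\Theta\cap\mathcal H(L)$ with $f(x)=Le_\Theta(x)$. The data have the same law under $f$, $-f$ and $0$. Hence $\mathcal I(x)$ contains both $f(x)$ and $-f(x)$ with $\mathbb P_0$-probability at least $1-2\alpha$, which is (2). The second assertion follows from $\sup_De_\Theta^2\ge T_p/\pi$. $\square$

### 5.3 Proof of Lemma 3

**Part a.** The lengths $\ell\pm\tau$ are continuous and nonnegative functions of $(x,\varphi)$. The integrand in (5) is bounded by $r^{1-2m}1_{\{r\ge1\}}$, and at each $(x,\varphi)$ it is continuous for all but countably many $r$. So $V_P$ is continuous on $D\times[0,\pi]$ for every pattern $P$, and $w$ is continuous.

Fix $\varphi$, $r$ and $u=\langle x,s(\varphi)\rangle$, and let $\tau$ run through $[-\ell,\ell]$. Split this interval into residue classes modulo $2/(qr)$. If a class has $N$ points, the values of $v_P$ at these points are the diagonal entries of one projection of rank $(N-q)_+$, so they sum to $(N-q)_+$. The number $N$ takes at most two consecutive values, and its mean over the classes is $qr\ell$. Thus

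$$\int_{-\ell}^{\ell}v_P\,d\tau=\frac2{qr}(qr\ell-q)_+=2(\ell-1/r)_+ .$$

Integration over $r$ and $u$ gives

$$\int_DV_P(x,\varphi)\,dx=\frac2{\gamma(\gamma+1)}\int_{-1}^1(1-u^2)^{(\gamma+1)/2}du=\frac{2B_m}{\gamma(\gamma+2)} .$$

Now (6) and (9) show that $\int_Dw^2=\pi c_m^2$.

**Part b.** Since $D$ is compact and $w$ is continuous, it suffices to fix $x_0\in D$ and $\eta>0$ and to construct filters such that

$$|Af(x)-f(x)|\le\big(w(x_0)^2+\eta\big)^{1/2}p^{1-m}\|f\|_m \tag{11}$$

for large $p$ and all $x$ in a neighbourhood of $x_0$ in $D$ that does not depend on $p$. For $r\in\mathbb R$ put

$$G_x(r,\varphi)=\frac{p^2|r|}{(2\pi)^2}\int_Df(y)e^{ipr\langle y-x,s(\varphi)\rangle}dy .$$

Fourier inversion and Remark 1(i) give

$$f(x)=\int_0^\pi\!\!\int_{\mathbb R}G_x\,dr\,d\varphi,\qquad Af(x)=\sum_{\vartheta\in\Theta_p}\int_{\mathbb R}F_\vartheta(r)G_x(r,\vartheta)\,dr .$$

For any function $E(r,\varphi)$, the Cauchy–Schwarz inequality yields

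$$\Big|\int_0^\pi\!\!\int_{\mathbb R}EG_x\,dr\,d\varphi\Big|\le\frac{p^{1-m}\|f\|_m}{(2\pi)^2}\Big(\int_0^\pi\!\!\int_{\mathbb R}|E|^2|r|^{1-2m}dr\,d\varphi\Big)^{1/2}. \tag{12}$$

*Step 1: low frequencies.* The gaps of $\Theta_p$ modulo $\pi$ are at most $C_0/p$ for some $C_0\ge1$. Let $h$ be a $\pi$-periodic trigonometric polynomial with frequencies of modulus at most $p/(2C_0)$. On each gap, compare $h$ with its value at the left end point. In $L^2[0,\pi]$ this gives

$$\|h\|_2\le\Big(\frac{C_0}p\sum_{\vartheta\in\Theta_p}|h(\vartheta)|^2\Big)^{1/2}+\frac{C_0}p\|h'\|_2 ,$$

and the last term is at most $\|h\|_2/2$. By the Riesz representation theorem there are weights $W_\vartheta$ with $\sum|W_\vartheta|^2\le4\pi C_0/p$ and $\sum W_\vartheta h(\vartheta)=\int_0^\pi h$ for all such $h$.

Let $r_0=1/(8eC_0)$. Let $\chi$ be an even smooth function with values in $[0,1]$, equal to one on $[-r_0,r_0]$ and supported in $[-2r_0,2r_0]$. The function $\varphi\mapsto\int\chi(r)G_x(r,\varphi)dr$ is $\pi$-periodic. Since $|pr|\,\|y-x\|\le4pr_0$, Remark 1(iii) bounds its Fourier coefficients at frequencies $|l|>p/(2C_0)$ by $Cp^22^{-|l|}\|f\|_m$. Hence, for every $N$ and uniformly in $x\in D$,

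$$\sum_\vartheta W_\vartheta\int\chi(r)G_x(r,\vartheta)\,dr=\int_0^\pi\!\!\int\chi G_x\,dr\,d\varphi+O(p^{-N})\|f\|_m. \tag{13}$$

*Step 2: the filters.* Consider an interval $I$ of the scheme, with pattern $P$ of order $q$ and zeros $\zeta_1,\dots,\zeta_q$. We suppress the dependence on $I$ in the notation. For $k\in\mathbb Z$ let

$$\Omega_k=\Big\{(r,\varphi):\ r\ne0,\ \varphi\in I,\ x_0-\frac{2k}{qr}s^\perp(\varphi)\in D\Big\}.$$

Given functions $a_1,\dots,a_q$ of $(r,\varphi)$, put $b_k=\sum_\nu a_\nu\zeta_\nu^{-k}$ and consider

$$\sum_I\sum_k\iint_{\Omega_k}\big|(1-\chi)1_{\{k=0\}}-b_k\big|^2|r|^{1-2m}dr\,d\varphi. \tag{14}$$

For fixed $(r,\varphi)$, the indices $k$ with $(r,\varphi)\in\Omega_k$ form a range $-i\le k\le j$. Here $i$ and $j$ are, in some order, the two integer parts in (5) at $x_0$ and $|r|$. By (4), the pointwise minimum of the sum over $k$ is $(1-\chi)^2v_P(i,j)$. This equals $v_P(i,j)$, because $v_P(i,j)$ vanishes for $|r|<1$. The minimum of (14) is therefore $(2\pi)^4w(x_0)^2$.

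The minimizers can be taken to vanish for $|r|\le r_0$ and to be bounded on bounded sets. Setting them to zero for $|r|>r_1$ increases (14) by at most $2\pi r_1^{-\gamma}/\gamma$. Choose $r_1\geq1$ large and approximate in $L^2$. We obtain smooth functions $a_\nu$, independent of $p$ and supported in a compact subset $\mathcal K$ of $\{r_0<|r|<r_1\}\times\operatorname{int}I$, for which (14) is at most $(2\pi)^4(w(x_0)^2+\eta/4)$.

For $\vartheta\in I$ with $e^{2ip\vartheta/q}=\zeta_\nu$ define

$$F_\vartheta(r)=W_\vartheta\chi(r)+\frac{\pi q}p\,a_\nu(r,\vartheta).$$

For the angles added in forming $\Theta_p$, omit the second term. The deleted angles are $O(1/p)$, so for large $p$ all $a_\nu$ vanish there. These filters have the required support and size.

*Step 3: aliases outside the disc.* Poisson summation over each of the $q$ progressions shows that the second terms of the filters on $I$ contribute

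$$\sum_{k\in\mathbb Z}\iint b_k(r,\varphi)\,e^{2ipk\varphi/q}\,G_x(r,\varphi)\,dr\,d\varphi \tag{15}$$

to $Af(x)$. The compact set $\Omega_k\cap\mathcal K$ is empty for $|k|>qr_1$. Choose smooth functions $\chi_k$ with values in $[0,1]$ and equal to one near $\Omega_k\cap\mathcal K$, with $\chi_0\equiv1$ and $\chi_k\equiv0$ for $|k|>qr_1$. For the remaining $k$, take the supports so close to $\Omega_k\cap\mathcal K$ that

$$\sum_I\sum_k\int_I\int_{\mathbb R}\chi_k^2\,\big|(1-\chi)1_{\{k=0\}}-b_k\big|^2|r|^{1-2m}dr\,d\varphi\le(2\pi)^4\big(w(x_0)^2+\eta/2\big). \tag{16}$$

After inserting the definition of $G_x$, the $k$th term of (15) has the phase $p\Psi_k$, where

$$\Psi_k=r\langle y-x,s(\varphi)\rangle+\frac{2k\varphi}q,\qquad\nabla_{r,\varphi}\Psi_k=\Big(\langle y-x,s(\varphi)\rangle,\ r\langle y-x,s^\perp(\varphi)\rangle+\frac{2k}q\Big).$$

The gradient vanishes only for $y=x-2ks^\perp(\varphi)/(qr)$. The support of $(1-\chi_k)b_k$ is compact and disjoint from $\Omega_k$. On this support we therefore have

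$$\|\nabla\Psi_k\|\ge c(1+|k|)$$

for some $c>0$, all $y\in D$ and all $x\in D$ in a neighbourhood of $x_0$. Indeed, for $|k|\ge2qr_1$ the second component has modulus at least $|k|/q$, and the finitely many other $k$ are covered by compactness.

The derivatives of $(1-\chi_k)b_k$, and the derivatives of $\Psi_k$ of order at least two, are bounded uniformly in $k$. Repeated integration by parts shows that replacing $b_k$ by $\chi_kb_k$ changes the $k$th term of (15) by at most $C_Np^{2-N}(1+|k|)^{-N}\|f\|_m$, for every $N$.

*Step 4: conclusion.* Combining this with (13), we obtain, uniformly for $x$ near $x_0$,

$$f(x)-Af(x)=\int_0^\pi\!\!\int_{\mathbb R}E_pG_x\,dr\,d\varphi+O(p^{-m})\|f\|_m,$$

where, for $\varphi\in I$,

$$E_p=1-\chi-\sum_k\chi_kb_ke^{2ipk\varphi/q}.$$

The sum is finite, and $E_p$ vanishes for $|r|\le r_0$ and does not depend on $x$. By the Riemann–Lebesgue lemma the cross terms in $\iint|E_p|^2|r|^{1-2m}$ tend to zero, so this integral converges to the left side of (16). Now (12) gives (11). $\square$

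### 5.4 Proof of Theorem 4

**Part a.** The partition in Lemma 3 is finite, so it is enough to treat one family of filters. Let $\pi n\ge r_1p$. We have to bound the discretization error and the noise.

Let $\mu$ be length measure on the rays $\{\rho s(\vartheta):|\rho|\ge p,\ \vartheta\in\Theta_p\}$. Every arc of length $1/p$ contains $O(1)$ angles of $\Theta_p$, so all unit discs have $\mu$-measure $O(1)$. Write $f=\chi f$ with a fixed $\chi\in C_c^\infty(\mathbb R^2)$ equal to one on $D$. Then $|\mathcal Ff|^2\le C\,|\mathcal F\chi|*|\mathcal Ff|^2$ by the Cauchy–Schwarz inequality, and the rapid decay of $\mathcal F\chi$ gives

$$\int\|\omega\|^{2m}|\mathcal Ff(\omega)|^2d\mu(\omega)\le C\|f\|_m^2. \tag{17}$$

By Poisson summation and Remark 1(i), for almost all $\rho$,

$$\frac1n\sum_jRf(\vartheta,u_j)e^{i\rho u_j}=\sum_{l\in\mathbb Z}(-1)^l\mathcal Ff\big((\rho+2\pi nl)s(\vartheta)\big).$$

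The term $l=0$ produces $Af$. The intervals $[-r_1p,r_1p]+2\pi nl$ do not overlap, and their points have modulus at least $\pi n|l|$. Hence the Cauchy–Schwarz inequality and (17) yield

$$\begin{aligned}|\mathbb E_f\hat f(x)-\operatorname{Re}Af(x)|&\le\sum_\vartheta\sum_{l\ne0}\int|F_\vartheta(\rho/p)|\,|\rho|\,\big|\mathcal Ff\big((\rho+2\pi nl)s(\vartheta)\big)\big|\,d\rho\\&\le C\Big(p^3\sum_\vartheta\|F_\vartheta\|_\infty^2\Big)^{1/2}n^{-m}\|f\|_m\le CLp\,n^{-m}.\end{aligned}$$

Next let $Z=\hat f-\mathbb E_f\hat f$. The kernels have frequencies in $[-r_1p,r_1p]\subset[-\pi n,\pi n]$, and $\sum_\vartheta\|K_\vartheta\|_2^2\le Cp^2$. Every $g\in L^2(\mathbb R)$ with frequencies in $[-\pi n,\pi n]$ satisfies $n^{-1}\sum_{j\in\mathbb Z}|g(u_j)|^2=\|g\|_2^2$. We apply this to translates of the kernels and to their differences. It follows that $Z(x)$ and $Z(x)-Z(y)$ are sub-Gaussian with parameters

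$$C\sigma pn^{-1/2}\qquad\text{and}\qquad C\sigma pn^{-1/2}\min(1,p\|x-y\|).$$

Dudley's entropy bound (Giné and Nickl (2016), Section 2.3) gives $\mathbb E\sup_D|Z|\le C\sigma p\sqrt{\log p/n}$. Markov's inequality and Lemma 3b complete the proof of part a.

**Part b.** By (10), the positive part of $p^\gamma e_{\Theta_p}^2-w^2$ tends to zero uniformly. By Theorem 1 and Lemma 3a, the integral of this difference tends to zero. Hence the difference tends to zero in $L^1(D)$. Since $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$, the claim follows.

**Part c.** Under Assumption 1 the second term in (8) is $o(p^{1-m})$. As $\eta$ is arbitrary, this gives the upper bound. By (2), $\Phi_\alpha(\Theta_p,\kappa)\ge L\sup_{\|x\|\le1-\kappa}e_{\Theta_p}(x)$. Part b and the continuity of $w$ then give the lower bound. $\square$

### 5.5 Proof of Theorem 5

For $P(z)=1+z$ we have

$$v_P(i,j)=\frac{i+j}{1+i+j}\le\frac i{1+i}+\frac j{1+j},$$

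with equality if and only if $ij=0$. Moreover,

$$\int_0^\infty\frac{\lfloor t\rfloor}{1+\lfloor t\rfloor}\,t^{-\gamma-1}dt=\frac1\gamma\sum_{j\ge1}\frac{j^{-\gamma}}{j(j+1)}=\frac{\Lambda_m^2}{m\gamma}.$$

Therefore

$$w_{\rm eq}(x)^2\le\frac{2\Lambda_m^2}{(2\pi)^4m\gamma}\,H(x),\qquad H(x)=2^{-\gamma}\int_0^\pi\big((\ell+\tau)^\gamma+(\ell-\tau)^\gamma\big)d\varphi. \tag{18}$$

If $\|x\|<1$, both lengths $\ell\pm\tau$ are positive, and the inequality is strict. If $\|x\|=1$, then $\ell=|\tau|$ and one of the lengths is zero. In that case equality holds in (18) and $H(x)=B_m$, so that $w_{\rm eq}(x)=\Lambda_mc_m$ by (9).

It remains to show that $H\le B_m$ on $D$. Polar coordinates centred at $x$ give

$$H(x)=2^{-\gamma}\gamma\int_D\|y-x\|^{\gamma-2}dy .$$

For $\gamma\ge2$ this function of $x$ is continuous and subharmonic. The maximum principle finishes the proof. $\square$

### 5.6 Proof of Theorem 6

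We first show that patterns can be mixed.

**Lemma 8.** *Let $P_1,\dots,P_J$ be patterns, not necessarily simple, and let $\lambda_1,\dots,\lambda_J>0$ sum to one. Then $\sum_j\lambda_jw_{P_j}^2$ is a uniform limit on $D$ of squared profiles of schemes.*

*Proof.* For fixed $q,i,j$, the space of multiples in (3) has constant dimension and depends continuously on the zeros of $P$. Hence so does $v_P(i,j)$. The range $r\le r_1$ in (5) involves only finitely many pairs $(i,j)$, and the range $r>r_1$ contributes at most $r_1^{-\gamma}/\gamma$. So $V_P$ depends continuously on the zeros, uniformly in $(x,\varphi)$, and we may assume that all patterns are simple.

Divide $[0,\pi)$ into $N$ equal intervals. Divide each of them in the proportions $\lambda_1,\dots,\lambda_J$, and assign $P_j$ to the $j$th piece. The functions $V_{P_j}$ are uniformly continuous on $D\times[0,\pi]$, so (6) converges uniformly to $\sum_j\lambda_jw_{P_j}^2$ as $N\to\infty$. $\square$

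**Part a.** Let $P(z)=(1+z)^2$. The constraint in (3) says that $((-1)^kc_k)_k$ is orthogonal to all affine sequences. For $j\geq1$, the number $1-v_P(0,j)$ is thus the leverage of an end point in a straight line regression on $j+1$ equidistant points. This gives, also for $j=0$,

$$v_P(0,j)=1-\frac1{j+1}-\frac{3j}{(j+1)(j+2)}=\frac{j(j-1)}{(j+1)(j+2)},$$

which is nondecreasing in $j$.

Let $\|x\|=1$, so that the two lengths are $0$ and $2\ell$, and put $i=\lfloor r\ell\rfloor$. Then $\lfloor2r\ell\rfloor\le2i+1$, and hence

$$v_P(0,\lfloor2r\ell\rfloor)\le\frac i{i+1}\cdot\frac{2i+1}{2i+3}.$$

The corresponding value for equal spacing is $i/(i+1)$. So $w_P<w_{\rm eq}=\Lambda_mc_m$ on the unit circle.

By continuity, $w_P<\Lambda_mc_m$ on some annulus $1-\kappa\le\|x\|\le1$. On the disc $\|x\|\le1-\kappa$ we have $\max w_{\rm eq}<\Lambda_mc_m$ by Theorem 5. For small $\lambda>0$ it follows that

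$$\max_D\big((1-\lambda)w_{\rm eq}^2+\lambda w_P^2\big)<\Lambda_m^2c_m^2 .$$

Lemma 8 now yields the scheme.

**Part b.** Fix $0<\eta<1/10$. In this part $C$ denotes absolute constants, and $m$ is large in terms of $\eta$. Put

$$g=\lceil m^{1/4}\rceil,\qquad M=\lceil m^3\rceil,\qquad d_0=m^{-3/4}\le\eta^2,$$

and, for $0\le\nu\le g$,

$$\beta_\nu=\frac{2\nu}g-1,\qquad\mu_\nu=\binom g\nu^2\Big/\binom{2g}g .$$

The $\mu_\nu$ are hypergeometric probabilities. The inequality of Hoeffding (1963) for sampling without replacement gives

$$\sum_{|\beta_\nu|>\eta^2}\mu_\nu\le2e^{-\eta^4g/2}\le m^{-3}. \tag{19}$$

*Step 1: the patterns.* For $t\in M^{-1}\mathbb Z\cap[\eta,1-\eta]$ let

$$P_t(z)=\big(1+z^{gMt}\big)\big(1+z^{M(1-t)}\big)^g .$$

This is a pattern of order $q=gM$. Multiplying out gives

$$P_t(z)=\sum_{\pm}\sum_{\nu=0}^g\binom g\nu z^{\,q(1+y^\pm_\nu(t))/2},\qquad y_\nu^\pm(t)=\pm t+(1-t)\beta_\nu .$$

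Let $\mathcal T$ be the set of those $t$ for which the $2g+2$ numbers $y_\nu^\pm(t)$ are more than $2d_0$ apart. Two of them with the same superscript differ by at least $2\eta/g>2d_0$. Two with different superscripts are within $2d_0$ only if $|t-(1-t)j/g|\le d_0$ for some $j\in\{1,\dots,g\}$. This excludes at most $g(2d_0M+1)=o(M)$ values of $t$. Hence $\sum_{t\in\mathcal T}t=M(1-2\eta+o(1))/2$, and the weights

$$\lambda_t=\frac t{\sum_{t'\in\mathcal T}t'}\qquad\text{satisfy}\qquad\lambda_t\le\frac{2t}{(1-3\eta)M}. \tag{20}$$

*Step 2: one pattern.* Fix $(x,\varphi)$ with $\ell>0$, and fix $r$ such that $d=r\ell-1$ lies in $[0,d_0]$. Let $i,j$ be the integer parts in (5), so that $i+j-q\le qd_0$.

The space of multiples in (3) is spanned by the polynomials $z^kP_t(z)$ with $0\le k\le i+j-q$. For $t\in\mathcal T$ the exponents of $P_t$ are more than $qd_0$ apart. These polynomials therefore have disjoint sets of exponents, and they are orthogonal. Each has squared norm $2\binom{2g}g$.

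The term of $P_t$ with exponent $q(1+y)/2$ is moved to the exponent $i$ by one of these shifts if and only if

$$q(1+y)/2\le i\qquad\text{and}\qquad q(1-y)/2\le j .$$

The left sides are integers, so this is equivalent to $|y-r\tau|\le d$. We conclude that

$$v_{P_t}(i,j)=\frac12\sum_\pm\sum_{\nu=0}^g\mu_\nu\,1\big\{|y_\nu^\pm(t)-r\tau|\le d\big\}. \tag{21}$$

*Step 3: averaging over $t$.* Let $|\beta_\nu|\le\eta^2$. Then $y_\nu^+(t)>d_0$ and $y_\nu^-(t)<-d_0$, so only the superscript that agrees with the sign of $\tau$ can contribute to (21). For this superscript, the indicator confines $t$ to an interval of length at most $2d/(1-\eta^2)$. It also implies

$$r|\tau|\ge t-\eta^2-d_0\ge(1-2\eta)t .$$

By (20), the total weight of these $t$ is at most

$$\Big(\frac{2dM}{1-\eta^2}+1\Big)\frac2{(1-3\eta)M}\min\Big(1,\frac{r|\tau|}{1-2\eta}\Big)\le4(1+C\eta)\,d\,r|\tau|+\frac CM .$$

The other $\nu$ are covered by (19). Since $r\le(1+\eta)/\ell$, we obtain

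$$\sum_{t\in\mathcal T}\lambda_tv_{P_t}(i,j)\le2(1+C\eta)\frac{d\,|\tau|}\ell+Cm^{-3},\qquad0\le d\le d_0. \tag{22}$$

*Step 4: integration.* In (5) substitute $r=(1+d)/\ell$. The integrand vanishes for $d<0$. We use (22) for $0\le d\le d_0$ and the bound $v_{P_t}\le1$ for $d>d_0$. Since

$$\int_0^\infty a(1+a)^{-\gamma-1}da=\frac1{\gamma(\gamma-1)}$$

and $(1+d_0)^{-\gamma}\le m^{-3}$, this gives

$$\sum_{t\in\mathcal T}\lambda_tV_{P_t}(x,\varphi)\le\frac{2(1+C\eta)}{\gamma(\gamma-1)}\,|\tau|\,\ell^{\gamma-1}+Cm^{-4}.$$

The bound also holds for $\ell=0$, where the left side is zero.

Now $\tau$ is the derivative of $u=\langle x,s(\varphi)\rangle$ with respect to $\varphi$, and $|\tau|\ell^{\gamma-1}$ is $\pi$-periodic. Therefore

$$\int_0^\pi|\tau|\,\ell^{\gamma-1}d\varphi=\int_{-\|x\|}^{\|x\|}(1-u^2)^{(\gamma-1)/2}du\le B_m .$$

By (6) and (9), for all $x\in D$,

$$\sum_{t\in\mathcal T}\lambda_tw_{P_t}(x)^2\le(1+C\eta)\,\frac{\gamma+2}{\gamma-1}\,c_m^2+Cm^{-4}.$$

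As $c_m^2\asymp m^{-5/2}$, the right side is at most $(1+C\eta)c_m^2$ for large $m$. Since $\eta$ was arbitrary, Lemma 8 completes the proof. $\square$

### 5.7 Proof of Corollary 7

Theorems 4c and 5 give $p^{m-1}\Phi_\alpha(\Theta_p^{\rm eq})\to L\Lambda_mc_m$. By Corollary 2 and Theorem 4c, for the profile $w$ of any scheme,

$$Lc_m\le\liminf_{p\to\infty}p^{m-1}\inf_\Theta\Phi_\alpha(\Theta)\le\limsup_{p\to\infty}p^{m-1}\inf_\Theta\Phi_\alpha(\Theta)\le L\max_Dw .$$

The schemes of Theorem 6 give the assertions. $\square$
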